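# An Interior-Point Method for Symmetric Optimization with an $O(\sqrt{\log n}\,\log(1/\varepsilon))$ Iteration Bound on a Class of Random Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a feasible interior-point method for linear optimization over a symmetric cone of rank $r$ and dimension $n$. Its iteration count is bounded by the length of the central path in the local spectral norm. From a strictly feasible start in a fixed wide neighborhood, it keeps the usual $O(\sqrt r\log(\mu_0/\varepsilon))$ bound. We then study Gaussian constraint matrices, with the identity as the primal and dual starting point. We assume that the cone is a product of isomorphic irreducible cones and that the number of constraints lies between $\kappa n$ and $(1-\kappa)n$ for a fixed $\kappa>0$. In this model the method takes $O(\sqrt{\log n}\log(1/\varepsilon))$ iterations, in expectation and with high probability. For a single irreducible cone, such as the semidefinite cone, it takes $O(\log(1/\varepsilon))$. Each iteration uses one factorization and $O(\log^2 2r)$ back-solves.

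**Key words:** *symmetric optimization, interior-point methods, Jordan algebras, average-case complexity*

**Mathematics Subject Classification:** *90C51, 90C22, 60D05*

## 1 Introduction

Symmetric optimization (SO) contains linear, second-order cone and semidefinite optimization as special cases. Interior-point methods (IPMs) for SO were developed by Nesterov and Todd [16], Faybusovich [9], and Schmieta and Alizadeh [18]. On a cone of rank $r$ they reduce the duality measure from $\mu_0$ to $\varepsilon$ in $O(\sqrt r\Lambda)$ iterations, where $\Lambda=\log(\mu_0/\varepsilon)$. Ai and Zhang [1] reached this order in a wide neighborhood for linear complementarity problems. Kheirfam [11, Theorem 4.12] reached it for SO in a still wider neighborhood $\mathcal N(\sqrt\tau,\sqrt\beta)$. With the step sizes of that theorem, the order $\sqrt r\Lambda$ is attained on every instance, by [11, Lemma 4.2].

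When the number $m$ of constraints is small, $\sqrt r$ can be replaced by $\sqrt m$ times logarithmic factors. This was shown by Lee and Sidford [12] for linear optimization (LO) and by Song and Zhang [19] for semidefinite optimization. It gives no gain when $m$ is proportional to the dimension $n$.

Observed iteration counts grow far more slowly than these bounds. Mizuno, Todd and Ye [15] predicted $O(\Lambda\log n)$ iterations for wide-neighborhood methods in LO. Their argument is heuristic, since it treats the scaled null space as uniformly random at every iteration, although the scaling depends on the data. The rigorous probabilistic analyses [3, 7, 23] control a condition number or the accuracy needed for termination, and they retain a factor of at least $\sqrt n$. Dedieu, Malajovich and Shub [6] bound the average Euclidean curvature of the central path, which does not itself bound the iteration count.

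We prove the following two results for one algorithm.

- For every SO problem with a well-centered strictly feasible start, the number of iterations is at most $1+8\int_0^\Lambda(1+\nu(t))\,dt$. Here $\nu\le\sqrt r$ is the speed of the central path in the local spectral norm. A start in $\mathcal N(\sqrt\tau,\sqrt\beta)$, with $\tau,\beta$ fixed, costs $O(\sqrt r)$ more linear systems (Theorem 4.3).
- Suppose that the cone is a product of isomorphic irreducible cones, $m/n$ is bounded away from $0$ and $1$, the constraint matrix is Gaussian, and $x^0=s^0=e$. Then the number of iterations is $1+O(\Lambda\sqrt{\log n})$ in expectation and with high probability. It is $1+O(\Lambda)$ if the cone is irreducible (Theorem 5.5).

For LO this random model is one of those of Todd [21]. To our knowledge, no polylogarithmic bound on the number of linear systems was previously proved for it. We do not improve the worst-case order $\sqrt r\Lambda$.

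The algorithm combines known devices. We describe an iterate by its scaling point, as Permenter [17] does. We recenter by Peaceman–Rachford splitting [13] in the Chen–Harker–Kanzow–Smale parametrization. The preprint [24] also recenters through a nonlinear fixed-point equation, but its iterations are nonlinear solves, whereas we count linear ones. The use of an $\ell_\infty$ box, outside which the problem is modified, follows ideas in [5, 14].

The main new step is Lemma 5.1, a bound on the density of the minimizer of a convex function over a random subspace. It is a Kac–Rice type calculation, related to the integral geometry in [2]. The circular cone in its proof also arises in Gordon's comparison method [10, 20]. The Gaussian description that it yields resembles state evolution [4], but it holds in finite dimension and uniformly along the path.

Section 2 collects facts on Jordan algebras. Section 3 states the algorithm and Section 4 analyzes it on arbitrary data. Section 5 treats random problems, and Section 6 concludes.

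## 2 Euclidean Jordan Algebra

We refer to [8] for the following facts. Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. We write $x\preceq s$ if $s-x\in\mathcal K$. The inner product is $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$, with norm $\|\cdot\|$.

Each $x$ has a spectral decomposition $\sum_i x_ic_i$. Scalar functions act on the eigenvalues $x_i$, and $\|x\|_p$ is their $\ell_p$ norm. For an operator, $\operatorname{tr}$ is the trace and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

Let $L_x$ be multiplication by $x$, let $Q_x=2L_x^2-L_{x^2}$, and put $G_w=Q_{w^{1/2}}$ for $w\in\operatorname{int}\mathcal K$. The map $G_w$ is a symmetric automorphism of $\mathcal K$, and
$$G_we=w,\qquad Q_{G_wx}=G_wQ_xG_w,\qquad (G_wx)^{-1}=G_w^{-1}x^{-1}.$$
The derivative of $x\mapsto x^{-1}$ is $-Q_x^{-1}$. The length element $\|G_w^{-1}dw\|$ induces the distance $\operatorname{dist}(w,x)=\|\log(G_w^{-1}x)\|$; see [17].

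The frame of $x$ gives an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$, with $\mathcal J_{ii}=\mathbb Rc_i$. On $\mathcal J_{ij}$ the operators $L_x$ and $Q_x$ act as $(x_i+x_j)/2$ and $x_ix_j$. Within a simple factor, all $\mathcal J_{ij}$ with $i\ne j$ have the same dimension.

**Lemma 2.1.** *A Lipschitz scalar function induces a map of $\mathcal J$ with the same Lipschitz constant. The ordered eigenvalue vector is a $1$-Lipschitz map from $\mathcal J$ to $\ell_2$.*

*Proof.* For $z=\sum z_ic_i$ and $z'=\sum z_j'c_j'$, the matrix $(\langle c_i,c_j'\rangle)$ is doubly stochastic, and
$$\|\psi(z)-\psi(z')\|^2=\sum_{i,j}(\psi(z_i)-\psi(z_j'))^2\langle c_i,c'_j\rangle .$$
This gives the first claim. For the second, take $\psi(z)=z$ and apply Birkhoff's theorem and the rearrangement inequality. $\square$

We call $\mathcal J$ *uniform* if its simple factors are isomorphic. In that case $\operatorname{tr}L_x=(n/r)\operatorname{Tr}x$. Put
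$$\ell=\log n,\qquad \rho=r^{-1/2}+\sqrt{\ell/n}.$$
An estimate holds *with high probability* (w.h.p.) if, for each fixed $a>0$ and all large $n$, it fails with probability at most $n^{-a}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $a$ and, in Section 5, on $\kappa$, but on nothing else. We repeatedly use Gaussian concentration [22]: a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and it is w.h.p. within $O(\sqrt\ell)$ of its mean.

**Lemma 2.2.** *Let $\mathcal J$ be uniform, let $Z$ be a standard Gaussian element, and let $M$ be a fixed operator of norm at most $1$. Then w.h.p. $\|MZ\|_\infty\lesssim\rho\sqrt n$, and $g=Z/\|Z\|$ satisfies*
$$\|g\|_\infty\lesssim\rho,\qquad \|g\|_4\lesssim r^{-1/4},\qquad |\operatorname{Tr}g|\lesssim\sqrt{\ell r/n}.$$
*Moreover, w.h.p., for every $i$ the $i$th largest eigenvalues of $g$ in any two simple factors differ by $O(\sqrt{\ell/n})$.*

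*Proof.* The component $Z_0$ in one factor satisfies $\mathbb E\|Z_0\|_\infty\lesssim\sqrt{n/r}$. For a factor of rank at most $3$ this follows from $\|Z_0\|_\infty\le\|Z_0\|$. Every other factor consists of Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, where it is the standard norm bound for Gaussian matrices [22].

Concentration and a union bound give $\|Z\|_\infty\lesssim\rho\sqrt n$. Anderson's inequality transfers this bound to $MZ$, whose covariance is at most $I$. Concentration also gives $\mathbb E\|Z\|_4^4\le r\,\mathbb E\|Z_0\|_\infty^4\lesssim n^2/r$.

The functions $\|Z\|_4$, $\operatorname{Tr}Z/\sqrt r$ and the ordered eigenvalues in each factor are $1$-Lipschitz. The remaining claims follow because $\|Z\|\ge\sqrt n/2$ w.h.p. and $\sqrt{\ell/n}\lesssim r^{-1/4}$. $\square$

## 3 SO Problem and the Recentering Procedure

Consider the pair
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},$$
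where $A$ has full row rank $m$ and both problems are strictly feasible. For each $\mu>0$ there is a unique feasible pair with $s=\mu x^{-1}$, called the $\mu$-center [9]. We denote the center at $\mu(t)=\mu_0\exp(-t)$ by $(x(t),s(t))$. A dot means $\mu\,d/d\mu=-d/dt$. Differentiation gives
$$\dot x\in\ker A,\qquad \dot s\in(\ker A)^\perp,\qquad \dot s=s-\mu Q_x^{-1}\dot x. \tag{3.1}$$
Thus $G_x^{-1}\dot x$ and $G_x\dot s/\mu$ are orthogonal and sum to $e$. The *spectral speed* of the path therefore satisfies
$$\nu(t):=\|G_x^{-1}\dot x\|_\infty\le\sqrt r .$$

Fix a scaling point $w\in\operatorname{int}\mathcal K$ and a target $\mu$. For each $q\in\mathcal J$, the Nesterov–Todd type system
$$AG_w\tilde x=b,\qquad A^Ty+\mu G_w^{-1}\tilde s=c,\qquad \tilde x+\tilde s=q \tag{3.2}$$
has a unique solution. It costs one back-solve with $AQ_wA^T$, a matrix independent of $q$ and $\mu$. Put $R(q)=\tilde x-\tilde s$. When $q$ changes, the changes in $\tilde x$ and $\tilde s$ are orthogonal, so $R$ is an isometry.

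For $q=2e$, write $\tilde x=e+\Delta$ and $\tilde s=e-\Delta$, and define the proximity $\delta(w,\mu)=\|\Delta\|$. Its square is the sum of the squared distances from $e$ to the two affine spaces in (3.2). Hence every pair $(x,s)$ satisfying the linear constraints obeys
$$\delta(w,\mu)^2\le\|G_w^{-1}x-e\|^2+\|G_ws/\mu-e\|^2. \tag{3.3}$$

The iterate associated with $(w,\mu)$ is
$$x=G_w(e+\Delta),\qquad s=\mu G_w^{-1}(e-\Delta).$$
If $\delta\le1/100$, it is strictly feasible. By [18, Proposition 21], $Q_{x^{1/2}}s$ has the eigenvalues of $\mu(e-\Delta^2)$, which lie in $[0.99\mu,\mu]$. So the duality measure $\bar\mu=\langle x,s\rangle/r$ is at most $\mu$. For $\tau\le0.99$ the iterate also satisfies the inequality that defines $\mathcal N(\sqrt\tau,\sqrt\beta)$ in [11],
$$\big\|\big(\sqrt{\tau\bar\mu}\,e-(Q_{x^{1/2}}s)^{1/2}\big)^+\big\|\le\sqrt{\beta\tau\bar\mu}.$$

To move to a new target we use the scalar functions
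$$\psi(z)=\sqrt{4+\min(z^2,1)},\qquad \varphi(z)=\tfrac12\big(z+\sqrt{z^2+4}\big).$$

**Procedure REC$(w,\mu)$.** Set $z^0=0$ and $z^{i+1}=R(\psi(z^i))$. Stop at the first $i$ with $\|z^{i+1}-z^i\|\le1/200$. If $\|z^i\|_\infty\le1$, report success and return $w^+=G_w\varphi(z^i)$. Otherwise report failure.

**Algorithm 1**

- **Step 1.** Take $w$ with $\delta(w,\mu_0)\le1/100$. Set $t=0$ and $h=1/(10\sqrt r)$.
- **Step 2.** If $\mu(t)\le\varepsilon$, return the iterate associated with $(w,\mu(t))$.
- **Step 3.** Factor $AQ_wA^T$. Call an integer $j\ge1$ *admissible* if $jh\le1$ and REC$(w,\mu(t+jh))$ succeeds.
- **Step 4.** Test $j=1,2,4,\dots$ until a value is not admissible. Bisect between the last two values to find an admissible $j$ such that $j+1$ is not admissible.
- **Step 5.** Replace $w$ by the point returned for this $j$, replace $t$ by $t+jh$, and go to Step 2.

As in [11], arithmetic and spectral decompositions are exact.

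## 4 Analysis of the Algorithm

The first lemma shows that recentering needs closeness only in the spectral norm.

**Lemma 4.1.** *Let $x$ be the primal $\mu$-center and let $\delta=\delta(w,\mu)$.*

1. *REC stops after $O(\log(2+\delta))$ back-solves. On success, $\delta(w^+,\mu)\le1/100$.*
2. *REC succeeds if $\|\log(G_w^{-1}x)\|_\infty\le1/4$.*
3. *If $\delta\le1/4$, then $\operatorname{dist}(w,x)\le2\delta$. If $\operatorname{dist}(w,x)\le1/2$, then $\delta\le2\operatorname{dist}(w,x)$.*

*Proof.* By Lemma 2.1, the map $z\mapsto R(\psi(z))$ is a contraction with factor $1/\sqrt5<1/2$. Since $\|z^1-z^0\|=2\delta$, the bound on back-solves follows.

On success put $p=\varphi(z^i)$. Then $p+p^{-1}=\psi(z^i)$, $p-p^{-1}=z^i$, and the eigenvalues of $p$ lie in $[1/2,2]$. The last solution of (3.2) satisfies
$$\tilde x-p=p^{-1}-\tilde s=(z^{i+1}-z^i)/2.$$
The operator $G_{w^+}^{-1}G_wG_p$ is orthogonal and fixes $e$. Hence (3.3) gives
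$$\delta(w^+,\mu)^2\le\|G_p^{-1}(\tilde x-p)\|^2+\|G_p(\tilde s-p^{-1})\|^2\le2/200^2 .$$
This proves part 1.

For part 2, let $p_*=G_w^{-1}x$ and $z^*=p_*-p_*^{-1}$. Then $\|z^*\|_\infty\le2\sinh(1/4)<0.6$. Therefore $\psi(z^*)=p_*+p_*^{-1}$, and $z^*$ is the fixed point. At termination $\|z^i-z^*\|\le1/100$, so the test is passed.

If $\delta\le1/4$, the fixed point $z^*$ has norm at most $4\delta\le1$. The pair $(\varphi(z^*),\varphi(z^*)^{-1})$ then solves (3.2) with $q=\psi(z^*)$, so $\varphi(z^*)=G_w^{-1}x$. Since $\log\varphi(z)=\operatorname{arsinh}(z/2)$, we get $\operatorname{dist}(w,x)\le2\delta$. The converse follows from (3.3) at the center, using $|\exp(a)-1|\le1.3|a|$ for $|a|\le1/2$. $\square$

Next we obtain the input of Step 1 from any strictly feasible point.

**Lemma 4.2.** *Let $(x^0,y^0,s^0)$ be strictly feasible, with $\mu_0=\langle x^0,s^0\rangle/r$ and $\gamma=\lambda_{\min}(G_{x^0}s^0)/\mu_0$. A point $w$ with $\delta(w,\mu_0)\le1/100$ can be found by solving $O(\sqrt{r/\gamma})$ systems (3.2).*

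*Proof.* Put $\bar s=\mu_0(x^0)^{-1}$, so that $\gamma\bar s\preceq s^0$. For $0\le\theta\le1$, let $(x_\theta,s_\theta)$ be the $\mu_0$-center for the cost $(1-\theta)\bar s+\theta s^0$. Then $x_0=x^0$, and $x_1$ is the center of the given problem. Differentiating the optimality condition gives
$$\mu_0\|G_{x_\theta}^{-1}x_\theta'\|^2=\langle\bar s-s^0,x_\theta'\rangle.$$
The integral of the right side over $[0,1]$ is
$$\langle\bar s-s^0,x_1\rangle\le\langle s^0,x_1\rangle/\gamma\le2r\mu_0/\gamma,$$
where the last step uses $\langle x_1-x^0,s_1-s^0\rangle=0$. So the curve $x_\theta$ has length at most $\sqrt{2r/\gamma}$.

Start with $w=x^0$ and $\theta=0$. Increase $\theta$ until the proximity for the corresponding cost reaches $1/8$, or until $\theta=1$. This requires solving a scalar quadratic equation. Then call REC, which succeeds with $O(1)$ back-solves by Lemma 4.1, and repeat. In each round except the last, the center moves a distance of at least $1/16-1/50$. The bound follows. $\square$

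**Theorem 4.3.** *Let $\mathcal K$ be any symmetric cone, let both problems be strictly feasible, and let $\Lambda=\log(\mu_0/\varepsilon)>0$. Given $w$ as in Step 1, Algorithm 1 returns a strictly feasible pair with $\langle x,s\rangle/r\le\varepsilon$ after at most*
$$1+8\int_0^\Lambda(1+\nu(t))\,dt\ \le\ 1+8(1+\sqrt r)\Lambda$$
*iterations. Each iteration uses one factorization and $O(\log^22r)$ back-solves, and the total number of back-solves is $O(\sqrt r(1+\Lambda))$. From a point of $\mathcal N(\sqrt\tau,\sqrt\beta)$ with $\beta\le1/19$, the input $w$ is found with $O(\sqrt{r/\tau})$ further systems.*

*Proof.* By Lemma 4.1, the algorithm maintains $\delta(w,\mu(t))\le1/100$, and hence $\operatorname{dist}(w,x(t))\le1/50$.

We have $-\nu x\preceq\dot x\preceq\nu x$, so $|\frac{d}{dt}\log\langle a,x(t)\rangle|\le\nu(t)$ for every nonzero $a\in\mathcal K$. Integrating and using self-duality, we obtain
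$$\|\log(G_w^{-1}x(t'))\|_\infty\le\frac1{50}+\int_t^{t'}\nu\qquad(t'\ge t).$$

The integral of $\nu$ over an interval of length $h$ is at most $1/10$. Thus $j=1$ is admissible and Step 4 is well defined. Since $j+1$ is not admissible, either $jh>9/10$ or
$$\int_t^{t+jh}\nu>\frac14-\frac1{50}-\frac1{10}>\frac18 .$$
In both cases $\int_t^{t+jh}(1+\nu)\ge1/8$. Every iteration but the last ends before time $\Lambda$, which gives the iteration bound.

For a trial value $j'$ with $j'h\le1$, inequality (3.3) at the current iterate gives $\delta(w,\mu(t+j'h))=O(j')$. Step 4 makes $O(\log2j)$ trials, all with $j'\le2j$. It therefore uses $O(\log^22j)$ back-solves. This is $O(\log^22r)$, and it is also $O(j)$. The accepted values of $j$ sum to at most $(1+\Lambda)/h$, which gives the total.

Finally, points of $\mathcal N(\sqrt\tau,\sqrt\beta)$ have $\gamma\ge(1-\sqrt\beta)^2\tau$, so Lemma 4.2 gives the last claim. $\square$

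## 5 Random Problems

A problem with a central starting point can be scaled so that $x^0=s^0=e$ and $\mu_0=1$. Its constraints then read
$$x\in e+\mathcal L,\qquad s\in e+\mathcal L^\perp,\qquad \mathcal L=\ker A .$$
Such problems are therefore parametrized by subspaces. A standard Gaussian $A$, with $b=Ae$ and $c=e$, corresponds to a uniformly distributed $\mathcal L$.

The difficulty is that the center depends on $\mathcal L$. The next lemma shows that this dependence costs only a polynomial factor in probability. We write $\hat u=u/\|u\|$, and $P_W$ for the orthogonal projection onto $W$.

**Lemma 5.1.** *Let $N=d+m$ with $d,m\ge2$. Let $f$ be smooth on an open convex set $\Omega\subseteq\mathbb R^N$ containing $0$, with positive definite Hessian, compact sublevel sets and $\nabla f(0)\ne0$. Let $\mathcal L$ be a uniform $d$-dimensional subspace, and let $u$ minimize $f$ on $\mathcal L\cap\Omega$. Put $v=-\nabla f(u)$ and $H=\nabla^2f(u)$. Define $\phi\in(0,\pi/2)$, $g$ and $\lambda$ by*
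$$\cos^2\phi=\frac{m-1}{N-2},\qquad g=\cos\phi\,\hat u-\sin\phi\,\hat v,\qquad \lambda=\frac{\|u\|}{\|v\|}\tan\phi ,$$
*so that $g$ is the unit vector along $u-\lambda v$. There is an absolute constant $C_0$ such that the following hold.*

1. *The law of $g$ has density at most $C_0N$ with respect to the uniform probability on the sphere.*
2. *For $\theta>0$, $\ \mathbb P\big(|\operatorname{tr}(I+\lambda H)^{-1}-m|>\theta+3\big)\le C_0N\exp(-2\theta^2/N)$.*
3. *Let $W=\{u,v\}^\perp$ and $\mathcal L'=\mathcal L\cap W$, and condition on $u$. An event that would have probability $p$ if $\mathcal L'$ were a uniform $(d-1)$-dimensional subspace of $W$ has conditional probability at most $N\sqrt p$.*

*Proof.* Almost surely $u\ne0$ and $v\ne0$. Since $v\in\mathcal L^\perp$, the point $u$ then lies in
$$\mathcal H=\{u\in\Omega:\ u\ne0,\ \nabla f(u)\ne0,\ \langle u,\nabla f(u)\rangle=0\}.$$
This is a smooth hypersurface with normal $Hu-v$, and $\langle u,Hu-v\rangle>0$. Projection onto $u^\perp$ is thus an isomorphism on its tangent space. Let $d\varsigma$ be the measure on $\mathcal H$ obtained by pulling back the volume of $u^\perp$.

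Define a positive definite operator $H'$ on $W$ by
$$\langle z,H'z\rangle=\min_a\langle z+au,H(z+au)\rangle,$$
and let $\xi(z)=z+au$ attain the minimum. Then $H\xi(z)\perp u$ and $P_WH\xi(z)=H'z$. The tangent space of $\mathcal H$ is spanned by the vectors $\xi(z)$, $z\in W$, and one vector $\xi_0\in\hat v+\mathbb Ru$. We compute two Jacobians in these coordinates.

*The joint law.* A point $u\in\mathcal H$ is the minimizer on $\mathcal L$ exactly when $\mathcal L=\mathbb Ru\oplus\mathcal L'$ with $\mathcal L'\subseteq W$. So $(u,\mathcal L')\mapsto\mathcal L$ is injective, and its image has full measure in the Grassmannian.

Let $\mathcal L''=W\ominus\mathcal L'$. A tangent vector to the Grassmannian is a linear map
$$\Phi:\mathbb R\hat u\oplus\mathcal L'\to\mathbb R\hat v\oplus\mathcal L''.$$
Moving $\mathcal L'$ at fixed $u$ produces the block $\mathcal L'\to\mathcal L''$ isometrically, and no other block. If $u$ moves with velocity $\xi$, differentiating $u\in\mathcal L$ and $v\perp\mathcal L$ gives $\Phi u=P_{\mathcal L^\perp}\xi$ and $\Phi^Tv=P_{\mathcal L}H\xi$. The other three blocks are therefore
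$$P_{\mathcal L''}\xi/\|u\|,\qquad P_{\mathcal L'}H\xi/\|v\|,\qquad \langle\xi,\hat v\rangle/\|u\| .$$
This map is block triangular. Its Jacobian is $\|u\|^{-m}\|v\|^{1-d}D(\mathcal L')$, where $D(\mathcal L')$ is the determinant of the compression of $H'$ to $\mathcal L'$.

Let $O_j=2\pi^{j/2}/\Gamma(j/2)$. The Grassmannian of $d$-planes in $\mathbb R^N$ has volume $\prod_{j\le N}O_j/(\prod_{j\le d}O_j\prod_{j\le m}O_j)$. By the area formula, $(u,\mathcal L')$ has the law
$$\frac{O_dO_m}{O_NO_{N-1}}\,\|u\|^{-m}\|v\|^{1-d}D(\mathcal L')\,d\varsigma(u)\,d\mathcal L', \tag{5.1}$$
where $d\mathcal L'$ is the uniform probability.

By the Cauchy–Binet formula, $D$ is a nonnegative combination of the squared Plücker coordinates of $\mathcal L'$ in an eigenbasis of $H'$. These squares are identically distributed and sum to one. Hence
$$\int D\,d\mathcal L'=E_{d-1}(H')\Big/\binom{N-2}{d-1},$$
where $E_j$ is the $j$th elementary symmetric function of the eigenvalues.

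*The map $u\mapsto g$.* The convex cone $\{\xi:\langle g,\xi\rangle\ge\cos\phi\,\|\xi\|\}$ contains $u$. Each of its points satisfies
$$\sin\phi\,\langle\hat v,\xi\rangle=\cos\phi\,\langle\hat u,\xi\rangle-\langle g,\xi\rangle\le0,$$
that is, $\langle\nabla f(u),\xi-u\rangle\ge0$. So $u$ is the unique minimizer of $f$ on this cone, and $u\mapsto g$ is injective on $\mathcal H$.

The differential of this map sends $\xi(z)$ to $\cos\phi\,(I+\lambda H')z/\|u\|$. Modulo $W$, it sends $\xi_0$ to $(\cos\phi\,\hat v+\sin\phi\,\hat u)/\|u\|$. Its Jacobian is thus
$$\|u\|^{1-N}\cos^{N-2}\phi\,\det(I+\lambda H').$$
Dividing the marginal of (5.1) by this Jacobian, we find that the density of $g$ on the image is
$$\frac{O_dO_m/O_{N-1}}{\binom{N-2}{d-1}\cos^{m-1}\phi\,\sin^{d-1}\phi}\cdot\frac{E_{d-1}(\lambda H')}{\det(I+\lambda H')}. \tag{5.2}$$

*Parts 1 and 2.* Stirling's formula $\Gamma((j+1)/2)\asymp(j/2)^{j/2}\exp(-j/2)$ gives $O_dO_m/O_{N-1}\asymp\cos^{1-m}\phi\,\sin^{1-d}\phi$. So the first factor in (5.2) is, up to a constant, the reciprocal of
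$$\binom{N-2}{d-1}(\cos^2\phi)^{m-1}(\sin^2\phi)^{d-1}.$$
This is a binomial probability at its mode, and so it is at least $1/N$.

The second factor is the probability that a sum of independent Bernoulli variables equals $m-1$, when their means are the eigenvalues of $(I+\lambda H')^{-1}$. It is at most one, which proves part 1.

We obtain $H'$ by compressing $H$ to $v^\perp$, inverting, compressing to $W$ and inverting again. Cauchy interlacing therefore gives
$$0\le\operatorname{tr}(I+\lambda H)^{-1}-\operatorname{tr}(I+\lambda H')^{-1}\le2 . \tag{5.3}$$
On the event in part 2, Hoeffding's inequality now bounds the second factor of (5.2) by $\exp(-2\theta^2/N)$. This proves part 2.

*Part 3.* By (5.1), the conditional density of $\mathcal L'$ is proportional to $D$. Represent a uniform $\mathcal L'$ as the row space of a Gaussian matrix $Y$. A squared maximal minor of $Y$ is a squared Plücker coordinate times the independent variable $\det YY^T$. It is also distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_{d-1}$.

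Hence each squared Plücker coordinate has a ratio of $L^2$ norm to mean of at most
$$\Big(\prod_{j<d}\frac{j+2}{j}\Big)^{1/2}\le N.$$
By the triangle inequality, the same bound holds for $D$. The Cauchy–Schwarz inequality proves part 3. The argument also covers events involving further independent randomness. $\square$

From now on, $\mathcal J$ is uniform, $\kappa n\le m\le(1-\kappa)n$, the subspace $\mathcal L$ is uniform of codimension $m$, and $n$ is large. Fix $\mu\in(0,1)$; no constant below depends on it. Lemma 5.1 applies to $f(u)=\operatorname{Tr}u-\mu\log\det(e+u)$. In terms of the $\mu$-center,
$$u=x-e,\qquad v=s-e,\qquad H=\mu Q_x^{-1}.$$

For any $\lambda>0$ define
$$S=S_\lambda=(I+\lambda H)^{-1},\qquad T=T_\lambda=\big(S(I-S)\big)^{1/2}.$$
Both operators are diagonal in the Peirce decomposition of $x$, and $T$ has norm at most $1/2$. We have $Sc_i=\sigma_ic_i$, and
$$\sigma_i=\frac{x_i}{x_i+\lambda s_i},\qquad (I-S)\big|_{\mathcal J_{ij}}=\frac{\lambda\mu}{x_ix_j+\lambda\mu},\qquad T^2\big|_{\mathcal J_{ij}}=\frac{\lambda x_is_j}{(x_i+\lambda s_j)^2}. \tag{5.4}$$
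Call $\lambda$ *balanced* if $|\operatorname{tr}S_\lambda-m|\le n^{2/3}$.

**Lemma 5.2.** *There is a constant $C_1$ such that the following hold w.h.p.*

1. *$\|\hat u\|_\infty+\|\hat v\|_\infty\lesssim\rho$.*
2. *For every balanced $\lambda$, $\langle u,(I-S)u\rangle\gtrsim\|u\|^2$ and $\langle v,Sv\rangle\gtrsim\|v\|^2$.*
3. *If $n/r\ge C_1\ell$, then $\operatorname{tr}T^2\gtrsim n$ for every balanced $\lambda$.*

*Proof.* Let $g$ and $\lambda_1$ be given by Lemma 5.1. By that lemma, w.h.p. $\lambda_1$ is balanced and $g$ satisfies the estimates of Lemma 2.2. The rest of the proof is deterministic.

*Part 1.* The elements $u,v,g$ share the frame of $x$. Both $\hat u_i$ and $-\hat v_i$ increase with $x_i$, and $\cos\phi\asymp\sin\phi\asymp1$. Therefore
$$|\hat u_i-\hat u_j|+|\hat v_i-\hat v_j|\lesssim|g_i-g_j|. \tag{5.5}$$
Choose $j$ with $\hat u_j^2+\hat v_j^2+g_j^2\le3/r$. Then $|\hat u_i|+|\hat v_i|\lesssim|g_i|+r^{-1/2}$. This proves part 1, and it also gives $\|\hat u\|_4+\|\hat v\|_4\lesssim r^{-1/4}$.

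From $\langle u,v\rangle=0$ we have
$$\operatorname{Tr}x+\operatorname{Tr}s=r(1+\mu), \tag{5.6}$$
so $\|u\|_1,\|v\|_1\le3r$. Hölder's inequality $\|u\|\le\|u\|_1^{1/3}\|u\|_4^{2/3}$ now gives $\|u\|\lesssim\sqrt r$. Likewise $\|v\|\lesssim\sqrt r$.

*Part 2.* By (5.4), the eigenvalue of $I-S$ on $\mathcal J_{ij}$ is at most $(1-\sigma_i)+(1-\sigma_j)$. Hence $\operatorname{tr}(I-S)\le2\operatorname{tr}L_{(I-S)e}$. For balanced $\lambda$ this yields $\sum_i(1-\sigma_i)\ge\kappa r/4$. In the same way, $\sum_i\sigma_i\ge\kappa r/4$.

Suppose that the indices with $x_i\le1/2$ carry at least half of $\sum_i(1-\sigma_i)$. Then $\sum_i(1-\sigma_i)u_i^2\gtrsim r\gtrsim\|u\|^2$.

Otherwise, some index has $x_i>1/2$ and $1-\sigma_i\ge\kappa/8$, which forces $\lambda\mu\gtrsim1$. Then
$$\sum_j(1-\sigma_j)u_j^2\gtrsim\sum_j\frac{u_j^2}{1+u_j^2}\ge\frac{\|u\|^4}{\|u\|^2+\|u\|_4^4}\gtrsim\|u\|^2,$$
because $\|u\|_4^4\lesssim\|u\|^4/r\lesssim\|u\|^2$. Exchanging $(x,\lambda)$ with $(s,1/\lambda)$ gives the bound for $v$.

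*Part 3.* Let $n/r\ge C_1\ell$ with $C_1\ge1$. The implied constants below do not depend on $C_1$. Now $\rho\lesssim r^{-1/2}$, so $\|x\|_\infty,\|s\|_\infty\lesssim1$.

We first show that $\lambda_1\asymp1$. If $\|u\|_\infty\le1/2$, then $1-\sigma_i\le4\lambda_1$ for all $i$, and so $\lambda_1\gtrsim1$. Otherwise part 1 gives $\|u\|\gtrsim\sqrt r\gtrsim\|v\|$, and again $\lambda_1\gtrsim1$. The upper bound is symmetric.

The bound on $\operatorname{Tr}g$ gives $|\operatorname{Tr}u-\lambda_1\operatorname{Tr}v|\lesssim r\sqrt{\ell/n}$. Together with (5.6), this yields
$$(1+\lambda_1)\operatorname{Tr}x=r(1+\lambda_1\mu+o(1)),\qquad (1+\lambda_1)\operatorname{Tr}s=r(\lambda_1+\mu+o(1)).$$
Thus the mean eigenvalues of $x$ and $s$ are $\gtrsim1$. By (5.5) and Lemma 2.2, their means in different simple factors differ by $O(\sqrt{\ell r/n})$. For large $C_1$, both means are therefore $\gtrsim1$ in every factor.

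Let $r_0$ be the rank of a factor; $r_0\ge2$ because $n>r$. We have $x_is_i=\mu$ and $x_is_j+x_js_i\ge2\mu$. So within each factor
$$\sum_{i\ne j}x_is_j\ge\tfrac12\sum_{i,j}x_is_j\gtrsim r_0^2.$$
By (5.4), it follows that $\operatorname{tr}T_{\lambda_1}^2\gtrsim n$.

As functions of $\log\lambda$, the trace $\operatorname{tr}S$ has derivative $-\operatorname{tr}T^2$, and $\log\operatorname{tr}T^2$ is $1$-Lipschitz. If $|\log(\lambda/\lambda_1)|>1$, then $|\operatorname{tr}S_\lambda-\operatorname{tr}S_{\lambda_1}|\gtrsim n$, so $\lambda$ is not balanced. Every balanced $\lambda$ thus has $|\log(\lambda/\lambda_1)|\le1$, and hence $\operatorname{tr}T_\lambda^2\gtrsim n$. $\square$

We now apply Lemma 5.1 a second time, to the tangent of the path. Fix an integer $1\le k\le n$, to be chosen later. Let $\vartheta$ be the $k$th largest eigenvalue of $T$, and put $\bar T=\min(T/\vartheta,I)$. Let $e_0$ be the sum of the $\min(k,r)$ idempotents $c_i$ with the largest $\|Tc_i\|$, with ties broken by index. Put $e_1=e-e_0$. All of these depend on $\lambda$.

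**Lemma 5.3.** *W.h.p. there are a balanced $\lambda$, a number $\alpha\ge0$, and elements $\eta\in\operatorname{span}\{u,v\}$ and $Z\in W$ such that*
$$\zeta:=\frac{\dot x-\lambda\dot s}{\sqrt{\lambda\mu}}=\eta+\alpha Z$$
*and, with constants independent of $k$,*
$$|\langle Z,\xi\rangle|\lesssim\sqrt\ell\,\|\xi\|\quad\text{for }\xi\in\{(I-S)u,\ Sv,\ (2S-I)Te_1\}, \tag{5.7}$$
$$\|TZ\|_\infty\lesssim\rho\sqrt n,\qquad \|\bar TZ\|\ge\|\bar T\|_{\rm HS}-O(\sqrt\ell). \tag{5.8}$$

*Proof.* Condition on $u$. First let $Z$ be standard Gaussian in $W$. For one fixed $\lambda$, the estimates hold w.h.p. by concentration and Lemma 2.2, since $\mathbb E\|\bar TZ\|^2\ge\|\bar T\|_{\rm HS}^2-2$.

They also hold for all $\lambda>0$ at once. In a fixed Peirce basis, list the coordinates of the three normalized vectors in (5.7), with $0/0=0$, and the diagonal entries of $T$ and $\bar T$. These $5n$ functions of $\lambda$ take values in $[-1,1]$.

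Two eigenvalues of $T$ either coincide for all $\lambda$ or cross at most once. So the half-line splits into $O(n^2)$ pieces on which their order and the signs of $2S-I$ are constant. On each piece, the square of every listed function is rational of degree $O(n)$. The total variation of the list is therefore $O(n^4)$, and the list has an entrywise $n^{-2}$-net of size $O(n^6)$. A union bound over this net, together with $\|Z\|\le2\sqrt n$, proves the uniform claim.

By (3.1), $\dot x$ minimizes $F(\xi)=\frac12\langle\xi,H\xi\rangle-\langle s,\xi\rangle$ on $\mathcal L=\mathbb Ru\oplus\mathcal L'$, and $\dot s=-\nabla F(\dot x)$. The function $f_2(z)=\min_aF(z+au)$ on $W$ is a quadratic with Hessian $H'$, and it is determined by $u$. Its minimizer on $\mathcal L'$ is $P_W\dot x$, where its negative gradient is $P_W\dot s$.

If $\nabla f_2(0)=0$, both projections vanish. We then take $\alpha=0$, any balanced $\lambda$, and any $Z$ satisfying the estimates.

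Otherwise, suppose for the moment that $\mathcal L'$ is uniform. Apply Lemma 5.1 to $f_2$, with dimensions $(n-2,\,n-m-1,\,m-1)$ in place of $(N,d,m)$. It supplies a number $\lambda$ and the unit vector $g_2$ along $P_W(\dot x-\lambda\dot s)$. By part 2 of that lemma and (5.3), $\lambda$ is balanced w.h.p.

Put $Z=\chi g_2$, where $\chi$ is an independent chi variable with $n-2$ degrees of freedom. By part 1, the law of $Z$ is at most $C_0n$ times the Gaussian law on $W$. So (5.7) and (5.8) hold w.h.p. for all values of $\lambda$, including the one just obtained. Part 3, applied to $f$, transfers these conclusions to the true conditional law of $\mathcal L'$. $\square$

It remains to bound $\eta$ and $\alpha$. Three orthogonality relations suffice.

**Lemma 5.4.** *For each fixed $t>0$, w.h.p. $\nu(t)\lesssim\sqrt\ell$. If $n/r\ge C_1\ell$, then w.h.p. $\nu(t)\lesssim\sqrt{1+\ell/r}$. The constants do not depend on $t$.*

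*Proof.* Assume the conclusions of Lemmas 5.2 and 5.3 at $\mu=\mu(t)$. By (5.4), $\lambda Ss=\sqrt{\lambda\mu}\,Te$. Hence (3.1) gives
$$\frac{\dot x}{\sqrt{\lambda\mu}}=S\zeta+Te,\qquad \frac{\lambda\dot s}{\sqrt{\lambda\mu}}=Te-(I-S)\zeta .$$
Put $\omega=T\zeta$ and $B=\|Te\|^2\le r$. Since $\sqrt{\lambda\mu}\,G_x^{-1}=((I-S)S^{-1})^{1/2}$, we have
$$G_x^{-1}\dot x=\omega+(I-S)e,\qquad\text{so}\qquad \nu\le1+\|\omega\|_\infty .$$
The relations $\dot s\perp u$, $\dot x\perp v$ and $\dot x\perp\dot s$ become
$$\langle u,(I-S)\zeta\rangle=\langle u,Te\rangle,\qquad \langle v,S\zeta\rangle=-\langle v,Te\rangle, \tag{5.9}$$
$$\|\omega\|^2=B+\langle(2S-I)Te,\zeta\rangle. \tag{5.10}$$

Write $\eta=a_1u+a_2v$. Multiply the equations in (5.9) by $a_1$ and $a_2$ and add them. The mixed terms sum to $a_1a_2\langle u,v\rangle=0$, which leaves
$$a_1^2\langle u,(I-S)u\rangle+a_2^2\langle v,Sv\rangle=\langle a_1u-a_2v,Te\rangle-\alpha\langle a_1(I-S)u+a_2Sv,Z\rangle .$$
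Lemma 5.2(2) and (5.7) give
$$\|\eta\|\le C(\sqrt B+\alpha\sqrt\ell). \tag{5.11}$$
The constant $C$ is independent of $k$. Enlarge it to cover the second estimate of (5.8), and choose $k=\lceil16C^2\ell\rceil$.

Put $B_*=\vartheta^2\|\bar T\|_{\rm HS}^2$. The definitions give
$$\|\bar T\|_{\rm HS}\ge\sqrt k,\qquad \|Te_1\|^2\le\min(B,B_*),\qquad B_*\ge\operatorname{tr}T^2-k/4\ge B-k/4. \tag{5.12}$$
By (5.8) and (5.11),
$$\alpha\big(\|\bar T\|_{\rm HS}-C\sqrt\ell\big)\le\|\bar T\zeta\|+\|\eta\|\le\|\omega\|/\vartheta+C\sqrt B+C\alpha\sqrt\ell .$$
Since $2C\sqrt\ell\le\|\bar T\|_{\rm HS}/2$ and $\vartheta\le1$, it follows that
$$\alpha\sqrt{B_*}\lesssim\|\omega\|+\sqrt B. \tag{5.13}$$

Split $e=e_0+e_1$ in (5.10). The term with $e_0$ equals $\langle(2S-I)e_0,\omega\rangle$, which is at most $\sqrt k\|\omega\|$. For the term with $e_1$, use (5.7) and (5.11)–(5.13). We obtain
$$\|\omega\|^2\lesssim B+\sqrt\ell\|\omega\|+\|Te_1\|(\sqrt B+\alpha\sqrt\ell)\lesssim B+\sqrt\ell\,(\|\omega\|+\sqrt B).$$
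Consequently
$$\|\omega\|^2\lesssim B+\ell,\qquad \alpha^2B_*\lesssim B+\ell. \tag{5.14}$$

The element $\eta$ lies in the span of the frame of $x$. So $\|T\eta\|_\infty\le\|\eta\|_\infty\lesssim\rho\|\eta\|$, by Lemma 5.2(1). With (5.8) and (5.11), this gives
$$\|\omega\|_\infty\lesssim\rho(\sqrt B+\alpha\sqrt n). \tag{5.15}$$

There are three cases.

- If $n/r\ge C_1\ell$, then $\rho\lesssim r^{-1/2}$, and $B_*\gtrsim n$ by Lemma 5.2(3) and (5.12). Thus (5.14) gives $\alpha^2n\lesssim r+\ell$, and (5.15) gives $\|\omega\|_\infty\lesssim\sqrt{1+\ell/r}$.
- If $n/r<C_1\ell$ and $B\le k$, then $\|\omega\|_\infty\le\|\omega\|\lesssim\sqrt\ell$ by (5.14).
- If $n/r<C_1\ell$ and $B>k$, then $B_*\ge B/2$, so $\alpha\lesssim1$. Now (5.15) gives $\|\omega\|_\infty\lesssim\rho\sqrt n\lesssim\sqrt\ell$.

This proves both claims. $\square$

We can now state the main complexity result.

**Theorem 5.5.** *For each $\kappa\in(0,1/2]$ there is a constant $C_\kappa$ with the following property. Let $\mathcal K$ be a product of isomorphic irreducible symmetric cones, and let $\kappa n\le m\le(1-\kappa)n$. Let $A$ have independent standard Gaussian entries in an orthonormal basis of $\mathcal J$, and put $b=Ae$ and $c=e$. Fix $\varepsilon\in(0,1)$, and start Algorithm 1 from $w=e$ and $\mu_0=1$. Then the number of iterations is at most*
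$$1+C_\kappa\sqrt{\log n}\,\log(1/\varepsilon),$$
*both in expectation and with probability at least $1-n^{-10}$. If $\mathcal K$ is irreducible, the same holds with the bound*
$$1+C_\kappa\log(1/\varepsilon).$$
*In both cases the number of back-solves is at most $O(\log^22r)$ times the stated bound.*

*Proof.* Since $\nu\le\sqrt r$, we may assume that $n$ is large. Use Lemma 5.4 with failure probability $n^{-11}$. It gives a number $M\lesssim\sqrt\ell$ such that $\mathbb P(\nu(t)>M)\le n^{-11}$ for every $t>0$.

If $\mathcal K$ is irreducible, we can take $M\lesssim1$. For $r\le3$ this follows from $\nu\le\sqrt r$. Otherwise $\mathcal J$ is a matrix algebra with $r^2/2\le n\le2r^2$, and the second claim of Lemma 5.4 applies.

By Fubini's theorem,
$$\mathbb E\int_0^\Lambda\nu(t)\,\mathbf 1_{\{\nu(t)>M\}}\,dt\le\sqrt r\,n^{-11}\Lambda\le n^{-10}\Lambda .$$
Thus $\int_0^\Lambda(1+\nu)\le(M+2)\Lambda$ in expectation. By Markov's inequality, the same bound holds with probability at least $1-n^{-10}$. Theorem 4.3 completes the proof. $\square$

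## 6 Concluding Remarks

Algorithm 1 keeps the iteration order of [11, Theorem 4.12] on all symmetric cones, up to an additive $O(\sqrt r)$ for initial centering. Under the assumptions of Theorem 5.5 on the cone and on $m$, it replaces $\sqrt r$ by $\sqrt{\log n}$ on all but an $n^{-10}$ fraction of the problems with a central start. For irreducible cones it replaces $\sqrt r$ by a constant.

The analysis does not cover products of unequal cones, ratios $m/n$ tending to $0$ or $1$, or structured constraint matrices. We report no numerical experiments, and we have not optimized the constants.
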